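# Tied Modes and the Dimension Limit of Robust Variable Selection in Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse additive models can be fitted robustly by minimizing a penalized density power divergence over splines. The number of covariates that such a fit can handle has been attributed to the tails of the error. We show that, for the global minimizer over models of bounded size, it is governed by ties between modes of the error. With $n$ observations, $p$ covariates and $K$ knot intervals, the fit is consistent for every continuous error distribution if $\log p=o(n/K^2)$. This range cannot be enlarged, even for mixtures of two normal distributions. For two tied or nearly tied modes we find the exact threshold for selection consistency, including its constant. Just beyond it, under an exact tie, the estimator selects a pure noise covariate and fits a step at its median. Far beyond it, the regularization parameter must be at least of order $(\log p/n)^{1/4}$. No moment condition is used.

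## 1 Introduction

Additive models retain the univariate rate of convergence in multivariate regression [1]. We consider independent observations from

$$
Y=f_0(X)+\epsilon,\qquad f_0(x)=\mu+\sum_{j=1}^p g_j(x_j), \tag{1}
$$

where only $g_1,\dots,g_q$ are nonzero. We call the remaining covariates noise covariates. For components of smoothness $d$ and sub-Gaussian errors, spline least squares with an adaptive group penalty allows $\log p=o(n^{2d/(2d+1)})$ [2].

Robust selection methods for additive and partially linear additive models are developed in [3, 4, 5]. The density power divergence (DPD) of [6] has been used for high-dimensional linear regression in [7]. Chatla and Mandal [8] combine it with B-splines and a nonconcave group penalty. For sub-Weibull errors of order $\alpha$, they put the admissible dimension at $\log p=o(n^{2d\min(\alpha,1)/(2d+1)})$, and they regard the reduction for $\alpha<1$ as a cost of heavy tails.

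However, the DPD loss is bounded in the residual. This raises the question studied here: *which feature of the error distribution really limits the number of covariates?*

The answer lies in the modes. If the error has two equally good modes, the DPD location is not unique. This looks harmless, because the choice of a mode affects only the intercept. But a spline can follow one mode on half of the range of a covariate and the other mode on the rest. Crossing between them costs only order $1/K$, while the best of $p$ noise covariates gains order $\sqrt{\log p/n}$ by chance. The two effects balance at $\log p\asymp n/K^2$.

Several earlier ideas are related. Freedman and Diaconis [9] showed that nonconvex M-estimators of location can be inconsistent for multimodal errors; see also [10]. Mendelson [11] and Lecué and Mendelson [12] derived lower bounds for empirical risk minimization over a fixed class whose risk has several minimizers. Comparing the cost of an interface with a random gain is the argument of Imry and Ma [13], and our crossing cost is a spline analogue of the surface tension in [14]. Minimal penalties for Gaussian models are studied in [15]. To our knowledge, the effect of ties on the admissible dimension has not been determined.

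This study makes three contributions.

- We show that $\log p=o(n/K^2)$ is the exact distribution-free range for consistency. For $K\asymp n^{1/(2d+1)}$, it reads $\log p=o(n^{(2d-1)/(2d+1)})$. Without ties, consistency extends to $\log p=o(n)$, whatever the tails.
- For two tied or nearly tied modes, we obtain a sharp threshold for selection consistency in terms of $n$, $K$, the penalty and the gap between the modes.
- We identify the false fit that appears beyond the threshold.

Section 2 reviews the loss and the penalty, and Section 3 defines the estimator. Section 4 states the asymptotic results, Section 5 gives an example, and Section 6 concludes. The Supplementary Material contains the proofs.

## 2 Background

### 2.1 Density Power Divergence

Fix the DPD parameter $\nu>0$. With a normal working model, the loss of a residual $y$ at scale $\sigma$ is

$$
\ell(y,\sigma)=C_\nu\sigma^{-\nu}\left\{\omega-e^{-\nu y^2/(2\sigma^2)}\right\},\qquad C_\nu=\frac{1+\nu}{\nu(2\pi)^{\nu/2}},\quad \omega=\frac{\nu}{(1+\nu)^{3/2}}<\frac12 .
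$$

For an error distribution $F$ without atoms, let

$$
R(u,\sigma)=\int\ell(y-u,\sigma)\,dF(y),\qquad R^*=\min R,\qquad W=R-R^* .
$$

We call a minimizer of $R$ a *well*. It is *nondegenerate* if the Hessian of $R$ there is positive definite. We say that $F$ is *tied* if two wells have the same scale, and *untied* otherwise.

A unimodal distribution is untied, since its Gaussian convolutions are unimodal [16] and analytic. A symmetric distribution is tied as soon as one well lies off its center.

### 2.2 Nonconcave Penalty

Let $P_\lambda$ be the SCAD [17] or MCP [18] penalty with a fixed concavity parameter $a_0>2$. It is nondecreasing and satisfies $P_\lambda'(t)\ge\lambda/2$ on $(0,\lambda/2]$. Hence

$$
P_\lambda(t)\ge\tfrac14\lambda\min(t,\lambda). \tag{2}
$$

For $t\ge a_0\lambda$ it equals a constant $\bar P_\lambda$, which we call the *plateau*. This is $(a_0+1)\lambda^2/2$ for SCAD and $a_0\lambda^2/2$ for MCP.

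## 3 Methodology

### 3.1 Splines and the Penalized Criterion

We use splines of order $r\ge2$ on $[0,1]$, with simple knots and $K$ equal knot intervals. An additive spline is a function $h(x)=h_0+\sum_jh_j(x_j)$ whose components $h_j$ are splines with integral zero. With $\|\cdot\|$ the $L_2$ norm, the criterion is

$$
L_n(f,\sigma)=\frac1n\sum_{i=1}^n\ell\big(Y_i-f(X_i),\sigma\big)+\sum_{j=1}^pP_\lambda(\|f_j\|). \tag{3}
$$

This is the criterion of [8], with the components centered by their integrals instead of their sample means.

Some restriction is necessary. If $p\ge n$, linear terms alone interpolate the data almost surely, and then $L_n\to-\infty$ as $\sigma\downarrow0$. We therefore fix an integer $s>q$. Let $(\widehat f,\widehat\sigma)$ be any global minimizer of (3) over $\sigma>0$ and additive splines with at most $s$ nonzero components. Denote the components of $\widehat f$ by $\widehat g_j$.

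### 3.2 The Cost of Changing Modes

For two distinct wells $(a,\sigma^*)$ and $(b,\sigma^*)$, define

$$
\xi(y)=\ell(y-b,\sigma^*)-\ell(y-a,\sigma^*),\qquad v^2=\int\xi^2\,dF,\qquad \tau=\inf_u\int_{-\infty}^\infty W(u(t),\sigma^*)\,dt .
$$

The infimum is over splines of order $r$ with integer knots that equal $a$ near $-\infty$ and $b$ near $+\infty$. By reflection, $a$ and $b$ may be interchanged.

We have $\int\xi\,dF=0$. Also $v>0$, because $\xi$ has only one zero. Lemma 3 below gives $0<\tau<\infty$. The cost of adding a component that crosses once between the wells is

$$
c_n=\tau/K+\bar P_\lambda .
$$

## 4 Asymptotic Results

Put $\rho_n^2=(K\log n+\log p)/n$. We use the following conditions.

**A1.** The number $q$ is fixed. The functions $g_1,\dots,g_q$ are nonzero, have integral zero, and are Hölder of order $d$, where $1<d\le r$.

**A2.** The covariates are independent, uniform on $[0,1]$, and independent of $\epsilon$. The distribution $F$ has no atoms. Except under A6, $\epsilon\sim F$.

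**A3.** $K\to\infty$, $K^3\log n/n\to0$, $p\ge s$ and $\log p=o(n)$.

**A4.** $\lambda>0$ and $\lambda\to0$.

**A5.** $K\log p/n\to0$ and $\lambda/(\rho_n+K^{-d})\to\infty$.

**A6.** $F$ has exactly two wells, $(a,\sigma^*)$ and $(b,\sigma^*)$, and both are nondegenerate. The error has distribution $F_n=(1-\gamma_n)F+\gamma_nG$, where $0\le\gamma_n\to0$ and $G$ is a fixed distribution with $\int\xi\,dG>0$. We put $\Delta_n=\gamma_n\int\xi\,dG$.

Condition A2 is stronger than in [8] for the design and much weaker for the error. Condition A3 allows the usual choice $K\asymp n^{1/(2d+1)}$. In A5, the first requirement is essentially the dimension condition of [8, Theorem 2], and the second makes the penalty dominate the local estimation error. In A6, $\gamma_n=0$ gives an exact tie. Otherwise $\Delta_n$ is, to first order, the gap between the depths of the two wells.

We use two standard facts about splines [19].

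- *Fact 1.* There are splines $g_{nj}$ with integral zero and $\|g_j-g_{nj}\|_\infty\le CK^{-d}$.
- *Fact 2.* Every spline satisfies $\|w\|_\infty\le C\sqrt K\|w\|$. The $r$ B-splines active on a knot interval sum to one and form a basis of the polynomials of degree below $r$ there.

To disregard the intercept, we measure the error of a fit by

$$
D(f)=\inf_{u\in\mathbb R}\int\min\{1,(f(x)-f_0(x)-u)^2\}\,dx .
$$

The first theorem covers all continuous error distributions.

**Theorem 1.** *Suppose A1–A4 hold.*

*(a) If $K^2\log p/n\to0$, then $\max_j\|\widehat g_j-g_j\|_\infty\to0$ in probability.*

*(b) If $F$ is untied, then $D(\widehat f)\to0$ in probability.*

*(c) If $F$ is tied, $K^2\log p/n\to\infty$ and $\lambda^4=o(\log p/n)$, then $D(\widehat f)>\delta$ with probability tending to one, for some $\delta>0$.*

In (c), the condition on $\lambda$ follows from $K\lambda^2\to0$, which is assumed in [8, Theorem 2]. There is no logical conflict with that theorem, which asserts only the existence of a good local minimizer. Part (c) shows that the global minimizer need not be that one.

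We say that the estimator has the *oracle property* if $\{j:\widehat g_j\ne0\}=\{1,\dots,q\}$ with probability tending to one, and

$$
\sum_{j=1}^q\|\widehat g_j-g_j\|^2=O_p(K/n+K^{-2d}).
$$

The next theorem provides the baseline without ties. Neither a tail parameter nor $\log p$ appears in the rate.

**Theorem 2.** *Suppose A1–A5 hold, $F$ is untied, and its wells are nondegenerate. Then the estimator has the oracle property.*

Our main result locates the transition exactly.

**Theorem 3.** *Suppose A1–A6 hold, and let*

$$
\Theta_n=\frac{v^2\log p}{2n\,c_n(c_n+\Delta_n)} .
$$

*(a) If $\limsup\Theta_n<1$, the estimator has the oracle property.*

*(b) If $\liminf\Theta_n>1$, then for every $\eta>0$, with probability tending to one, some noise covariate $j$ is selected with $\max\widehat g_j-\min\widehat g_j\ge|b-a|-\eta$.*

The formula has a simple reading. Moving a fraction $t$ of the observations to the second well costs $c_n+t\Delta_n$. The best noise covariate gains about $v\sqrt{2t(1-t)\log p/n}$. Some $t$ is profitable exactly when $\Theta_n>1$. The main work is to show that nothing else is profitable earlier, including fits in which several covariates cross together.

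Two consequences are immediate.

- Under an exact tie with $K^2\log p/n\to\infty$, the critical plateau is $\bar P_\lambda\sim v\sqrt{\log p/(2n)}$. The critical $\lambda$ is therefore of order $(\log p/n)^{1/4}$, and every larger order allowed by A4 restores the oracle property.
- If $K\lambda^2\to0$ and $K\Delta_n\to\infty$, the threshold is $\log p\sim2\tau n\Delta_n/(v^2K)$. As the tie is broken, the limit rises from order $n/K^2$ toward the order $n/K$ of Theorem 2.

The last theorem describes the false fit.

**Theorem 4.** *Suppose A1–A4 and A6 hold with $\gamma_n=0$. Let $K\lambda\to\infty$, $K\lambda^2\to0$ and $K^2\log p/n\to\kappa\in(0,\infty)$.*

*If $\kappa<2\tau^2/v^2$, the estimator has the oracle property. If $\kappa>2\tau^2/v^2$, there are a random index $\widehat\jmath>q$ and a random ordering $(u',u'')$ of $(a,b)$ such that*

$$
\int\min\Big\{1,\big|\widehat f(x)-f_0(x)-u'1(x_{\widehat\jmath}\le\tfrac12)-u''1(x_{\widehat\jmath}>\tfrac12)\big|\Big\}\,dx\to0
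$$

*in probability.*

## 5 An Example

Ties arise when an unrecorded, balanced binary factor has a large effect on the response.

**Proposition 1.** *For every $\nu>0$ and all sufficiently large $M$, the distributions $F=\frac12N(-M,1)+\frac12N(M,1)$ and $G=N(-M,1)$ satisfy A6, with $a=-b<0$.*

This $F$ is symmetric and sub-Gaussian. With $d=2$ and $K\asymp n^{1/5}$, least squares allows $\log p=o(n^{4/5})$ [2]. In the setting of Theorem 4, the DPD estimator fails at a constant multiple of $n^{3/5}$. Replacing least squares by a robust loss has thus lowered the admissible dimension.

For $\gamma_n>0$, the distribution $F_n$ is the usual mean-shift contamination model, with a fraction $(1-\gamma_n)/2$ of outliers.

## 6 Summary and Conclusions

The dimension limit of the DPD additive fit depends on ties between wells and not on the tails of the error. For two wells, the boundary for selection consistency is $\log p\sim2nc_n(c_n+\Delta_n)/v^2$.

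The results concern global minimizers, a fixed $\nu$, a bounded model size and independent covariates. Ties require a multimodal error. We have not determined the sharp constant for three or more tied wells, where crossings in different covariates can add up.

---

# Supplementary Material

## S1 Notation and Lemmas

We write $\mathbb E_n$ for the sample mean and $\mathbb E$ for expectation over a new observation. "W.h.p." means with probability tending to one. The constants $c,C>0$ depend only on fixed features of the model, unless a subscript shows otherwise. The functions $R$ and $W$ always refer to $F$. The risk under $F_n$ is $R_n$, with $\gamma_n=0$ when A6 is not assumed.

For large $\sigma$ we have $R(0,\sigma)<0$, so $R^*<0$. Since $F$ has no atoms, we can choose $\sigma_0$ such that

$$
\sup_u\int e^{-\nu(y-u)^2/(2\sigma^2)}\,dF(y)\le\omega/2\qquad\text{for }\sigma\le\sigma_0 .
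$$

Choose $\sigma_1$ with $C_\nu\sigma_1^{-\nu}\le|R^*|/2$, and put $\Sigma=[\sigma_0,\sigma_1]$. On $\mathbb R\times\Sigma$, the loss and its derivatives are bounded, and $W(u,\sigma)\ge|R^*|$ for large $|u|$. Thus the wells form a nonempty compact set, with scales inside $\Sigma$. Each $W(\cdot,\sigma)$ is analytic, so it has finitely many zeros.

Put $f_n=\mu+\sum_{j\le q}g_{nj}$ and $\widehat h=\widehat f-f_n$. Let $\mathcal H$ be the set of additive splines with at most $s$ nonzero noise components, and define

$$
\mathcal E(h,\sigma)=\mathbb EW(h(X),\sigma),\qquad \operatorname{pen}(h)=\sum_{j>q}P_\lambda(\|h_j\|).
$$

By A1 and A3, each of $K^{-d}$, $n^{-1/2}$ and $\sqrt{K\log n/n}$ is $o(1/K)$. Under A5, also $\rho_n^2=o(1/K)$.

**Lemma 1.** *Let $\mathcal G$ be a union of at most $p^{C}$ classes of functions bounded by $C$. Suppose each class has $L_2(Q)$ covering numbers at most $(C/\delta)^{CK}$, for all probability measures $Q$ and all $0<\delta\le1$. Then, w.h.p.,*

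$$
|(\mathbb E_n-\mathbb E)g|\le C'(\rho_n\|g\|+\rho_n^2)\qquad\text{for all }g\in\mathcal G .
$$

*Proof.* Fix one class and $t\ge\rho_n$. By [20, Corollary 5.1], the expected supremum over $\|g\|\le t$ is at most $C(t\sqrt{K\log n/n}+K\log n/n)$. By Talagrand's inequality [21], the supremum exceeds this order by at most $C(t\sqrt{x/n}+x/n)$, except with probability $e^{-x}$. Take $x$ to be a large multiple of $\log(np)$. A union bound over the classes and the $O(\log n)$ relevant values $t=2^k\rho_n$ completes the proof. ∎

The lemma covers all classes used below. On a fixed set of at most $s+q$ covariates, additive splines form a space of dimension $O(K)$. The loss and its derivatives have bounded variation in $y$ and are Lipschitz in $\sigma\in\Sigma$. Our classes are bounded sums and products of such functions of residuals, of bounded splines, and of indicators of level sets. The covering bound then follows from the rules for VC classes [22, Section 2.6].

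**Lemma 2.** *Under A1–A4, the following hold w.h.p. The minimum is attained, $\widehat\sigma\in\Sigma$, and the penalties of $\widehat g_1,\dots,\widehat g_q$ are on the plateau. Moreover, $\mathcal E(\widehat h,\widehat\sigma)=o_p(1)$, and*

$$
\mathbb E_n\ell(\epsilon-\widehat h,\widehat\sigma)+\operatorname{pen}(\widehat h)\le\mathbb E_n\ell(\epsilon-h,\sigma)+\operatorname{pen}(h)+CK^{-d} \tag{S1}
$$

*for every $\sigma\in\Sigma$ and every $h\in\mathcal H$ that is constant or depends on just one noise covariate.*

*Proof.* The function $e^{-\nu(Y-f)^2/(2\sigma^2)}$ is an average of indicators $1(|Y-f|\le t)$. Lemma 1 therefore bounds its empirical deviation by $C\rho_n=o(1)$, uniformly in $f$ and $\sigma>0$. Hence, w.h.p., $L_n>0$ for $\sigma\le\sigma_0$. Also $L_n\ge R^*/2$ for $\sigma\ge\sigma_1$. For any well $(a,\sigma^*)$, however, $L_n(f_n+a,\sigma^*)=R^*+o_p(1)$. So only $\sigma\in\Sigma$ matters.

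Take a minimizing sequence. We may assume that the selected set is fixed and that $\sigma$ converges. We may also assume that the intercept, each component and each fitted value either converges or diverges in norm. Let $I$ index the convergent fitted values. The divergent terms contribute to these values a convergent sequence in a fixed subspace of $\mathbb R^I$, so finite terms can reproduce its limit. This substitution does not raise the limiting penalty, which was on the plateau for these components. Nor does it raise the limiting loss outside $I$, which was maximal. Thus the minimum is attained.

Comparison with $(f_n+a,\sigma^*)$ and Lemma 1 now give $\mathcal E(\widehat h,\widehat\sigma)=o_p(1)$. If $\|\widehat g_j\|\le a_0\lambda$ for some $j\le q$, then $\|\widehat h_j+g_j\|=o(1)$. Integrating first over $x_j$ gives

$$
\mathcal E(\widehat h,\widehat\sigma)\ge\inf_{y\in\mathbb R,\,\sigma\in\Sigma}\int_0^1W(y-g_j(t),\sigma)\,dt-o(1).
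$$

The infimum is positive by compactness, because $g_j$ is continuous and nonconstant while $W(\cdot,\sigma)$ has finitely many zeros. This is a contradiction. Hence the penalties of the first $q$ components cancel between $\widehat f$ and $f_n+h$, and Fact 1 gives (S1). ∎

**Lemma 3.** *For each $\delta>0$ there is $c_\delta>0$ such that the following hold for all $\sigma\in\Sigma$.*

*(i) If a spline $u$ satisfies $W(u(t),\sigma)\ge\delta$ somewhere on a knot interval $I$, then $\int_IW(u(t),\sigma)\,dt\ge c_\delta/K$.*

*(ii) If $h\in\mathcal H$ and $\|h_j\|_\infty\ge\delta$ for some $j\ge1$, then $\mathcal E(h,\sigma)\ge c_\delta/K$.*

*Proof.* Rescale $I$ to $[0,1]$. If (i) fails, there are polynomials $u_k$ of degree below $r$ and scales $\sigma_k\in\Sigma$ with $\max W(u_k,\sigma_k)\ge\delta$ and $\int W(u_k,\sigma_k)\to0$. A bounded subsequence would give a contradiction by continuity. Otherwise, along a subsequence, $u_k/\|u_k\|_\infty$ tends to a nonzero polynomial. Then $|u_k|\to\infty$ almost everywhere, which contradicts Fatou's lemma.

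For (ii), compactness gives $\delta'>0$ such that every interval of length $\delta$ contains a point where $W(\cdot,\sigma)\ge\delta'$. The range of $h_j+y$ contains such an interval for every $y$. Apply (i) with the other coordinates fixed. ∎

The next lemma contains the local analysis.

**Lemma 4.** *Suppose A1–A5 hold and all wells are nondegenerate. If $\max_{j\ge1}\|\widehat h_j\|_\infty=o_p(1)$, the estimator has the oracle property.*

*Proof.* There are finitely many wells. By Lemma 2, $(\widehat h,\widehat\sigma)$ is uniformly within $o_p(1)$ of one of them. Let $\theta_n$ be the nearby critical point of $R_n$, given by the implicit function theorem. Write $\widehat\theta=(\widehat h,\widehat\sigma)$ and $Q(h,\sigma)=\mathbb E_n\ell(Y-f_n-h,\sigma)$.

Consider directions $(w,\varsigma)$ with $w\in\mathcal H$ and $\|w\|^2+\varsigma^2=1$. By Fact 2, $\|w\|_\infty\le C\sqrt K$.

The summand of the second directional derivative of $Q$, divided by $K$, is bounded and has norm $O(K^{-1/2})$. By Lemma 1, this derivative is uniformly within $C(\sqrt K\rho_n+K\rho_n^2)=o(1)$ of its mean. It therefore lies in $[c,C]$ on a fixed sup-norm neighborhood of $\theta_n$.

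The first directional derivative at $\theta_n$ has mean $O(K^{-d})$. Lemma 1, applied after division by $\sqrt K$, bounds its deviation by $C\rho_n$.

By Lemma 2, $Q(\widehat\theta)\le Q(\theta_n)$. Strong convexity gives

$$
\|\widehat\theta-\theta_n\|\le C(\rho_n+K^{-d})=o(\lambda).
$$

So the gradient of $Q$ at $\widehat\theta$, within the selected model, has norm $o(\lambda)$. If $\widehat h_j\ne0$ for some $j>q$, then $\|\widehat h_j\|=o(\lambda)$. Shrinking this component lowers the penalty at rate at least $\lambda/2$ and changes $Q$ at rate $o(\lambda)$. This contradicts minimality, so no noise covariate is selected.

On the true model, a variance computation in an orthonormal basis bounds the gradient at $\theta_n$ by $O_p(\sqrt{K/n}+K^{-d})$. Strong convexity and Fact 1 give the rate. ∎

### Recentering at a tied well

From now on, $(a,\sigma^*)$ and $(b,\sigma^*)$ are two distinct wells, and either $\gamma_n=0$ or A6 holds. Let $(a+\alpha_n,\sigma^*+\beta_n)$ be the critical point of $R_n$ near the first well, taking $\alpha_n=\beta_n=0$ if $\gamma_n=0$. Then $\alpha_n,\beta_n=O(\gamma_n)$.

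Put $\ell_n(y,\sigma)=\ell(y-\alpha_n,\sigma+\beta_n)$, and subtract $(\alpha_n,\beta_n)$ from $(\widehat h,\widehat\sigma)$. This leaves the components unchanged and preserves $\mathcal E(\widehat h,\widehat\sigma)=o_p(1)$. We have

$$
\mathbb E\ell_n(\epsilon-u,\sigma)=R(u,\sigma)+Z_n(u,\sigma), \tag{S2}
$$

where $Z_n$ and its first two derivatives are uniformly $O(\gamma_n)$, and $\nabla Z_n(a,\sigma^*)=0$.

Let $\xi_n=\ell_n(\epsilon-b,\sigma^*)-\ell_n(\epsilon-a,\sigma^*)$. Since $\nabla R$ vanishes at both wells, $\mathbb E\xi_n=\Delta_n+O(\gamma_n^2)$. Hence

$$
\mathbb E_n\xi_n=(1+o(1))\Delta_n+o_p(1/K),\qquad \mathbb E_n\xi_n^2=v^2+o_p(1). \tag{S3}
$$

Finally, define

$$
\Lambda(h,\sigma)=\mathbb E_n\{\ell_n(\epsilon-h,\sigma)-\ell_n(\epsilon-a,\sigma^*)\}+\operatorname{pen}(h).
$$

By (S1), $\Lambda(\widehat h,\widehat\sigma)\le\Lambda(h,\sigma^*)+CK^{-d}$ for the competitors $h$ in Lemma 2. In particular, $\Lambda(\widehat h,\widehat\sigma)\le CK^{-d}$.

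**Lemma 5.** *Suppose A1–A4 hold. Let $t=t_n\in(0,1/2]$ be a multiple of $1/K$, with $\log p\to\infty$ and $\log p=o(nt)$. For each small $\eta>0$, w.h.p.,*

$$
\Lambda(\widehat h,\widehat\sigma)\le(1+\eta)(c_n+t\Delta_n)-(1-\eta)v\sqrt{2t(1-t)\log p/n}+C_\eta\rho_n^2 .
$$

*Proof.* Choose a spline $u$ with integer knots that equals $b$ on $(-\infty,0]$ and $a$ on some $[L,\infty)$, with $\int W(u,\sigma^*)\le(1+\eta/2)\tau$. For $j>q$, let $h^{(j)}(x)=u(K(x_j-t))$. Its penalty is at most $\bar P_\lambda$, and

$$
\ell_n(\epsilon-h^{(j)},\sigma^*)-\ell_n(\epsilon-a,\sigma^*)=\xi_n1(X_j\le t)+e_j ,
$$

where $e_j$ is supported on $t<X_j<t+L/K$. By (S2), $\mathbb Ee_j\le(1+\eta/2+o(1))\tau/K$. By Lemma 1, the deviations of all $e_j$ are at most $C_\eta\rho_nK^{-1/2}+C\rho_n^2\le\eta\tau/(4K)+C_\eta\rho_n^2$.

Write $\mathbb E_n\xi_n1(X_j\le t)=t\,\mathbb E_n\xi_n+U_j$. Given the errors, the $U_j$ are independent. Each is a sum of independent centered terms bounded by $C/n$, and has variance $t(1-t)\mathbb E_n\xi_n^2/n$.

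We use Kolmogorov's converse inequality [23, Theorem 5.2.2]. Let $U$ be a sum of independent centered terms bounded by $B$, with variance one. For fixed $\eta'>0$, it gives $\Pr(U<-x)\ge e^{-(1+\eta')x^2/2}$ once $x$ is large and $xB$ is small.

Take $\eta'=\eta/2$ and $x=(1-\eta')\sqrt{2\log p}$. Then $xB=O_p(\sqrt{\log p/(nt)})=o_p(1)$, and $(p-q)e^{-(1+\eta')x^2/2}\to\infty$. So w.h.p. some standardized $U_j$ is below $-x$. Use that $h^{(j)}$ as the competitor and apply (S3). ∎

The remaining two lemmas give the matching lower bound. Under A6, on $\mathbb R\times\Sigma$,

$$
W(u,\sigma)\asymp m(u)+(\sigma-\sigma^*)^2,\qquad m(u)=\min\{1,(u-a)^2,(u-b)^2\}. \tag{S4}
$$

For $h\in\mathcal H$, put $D_j=\inf_u\int_0^1\min\{1,(h_j(t)-u)^2\}\,dt$. The next lemma shows that a component with large $D_j$ must cross between the wells, and that different components cannot share the cost.

**Lemma 6.** *Suppose A6 holds. For each small $\eta>0$ and each sufficiently large $A\ge\eta^{-2}$, there is $e_0>0$ with the following property. Let $h\in\mathcal H$, $\sigma\in\Sigma$ and $\mathcal E=\mathcal E(h,\sigma)\le e_0$. Let $J$ be a set of indices with $D_j>A\mathcal E$. Then there are numbers $y_j$ and integers $N_j\ge1$, for $j\in J$, such that:*

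*(i) $|h(X)-h_j(X_j)-y_j|\le2\eta$ with probability at least $1-\eta$.*

*(ii) Apart from knot intervals of total length at most $\eta$, the function $h_j+y_j$ stays within $\eta$ of $a$ or within $\eta$ of $b$ on each knot interval. Along these intervals it changes between $a$ and $b$ exactly $N_j$ times.*

*(iii) $\mathcal E\ge(1-C\eta)(\tau/K)\sum_{j\in J}N_j$.*

*Proof.* **Step 1: Good shifts.** Fix $j\in J$. Call $y$ *good* if $\int_0^1W(h_j(t)+y,\sigma)\,dt\le\sqrt A\,\mathcal E$. By Markov's inequality, $h(X)-h_j(X_j)$ is good with probability at least $1-\eta$.

For good $y$, call a knot interval an *$a$-interval* if $|h_j+y-a|\le\eta$ throughout it. Define $b$-intervals likewise, and call the other intervals *bad*. By continuity, a bad interval contains a point where $h_j+y$ is farther than $\eta$ from both $a$ and $b$. By (S4) and Lemma 3(i), the bad intervals have total length at most $\zeta=C_\eta\sqrt A\,\mathcal E$. We take $e_0$ so small that $\zeta\le\eta$.

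If the $b$-intervals had total length at most $\zeta$, then

$$
D_j\le\int\min\{1,(h_j+y-a)^2\}\le C\sqrt A\,\mathcal E+2\zeta\le A\mathcal E
$$

for large $A$, a contradiction. The same applies to the $a$-intervals. So both types have total length greater than $\zeta$.

Fix a good $y_j$, and let $I_j$ be the union of its bad intervals. This gives (ii). If $y$ is also good, then some $a$-interval and some $b$-interval of $y_j$ are not bad for $y$. Hence $y-y_j$ is within $2\eta$ of both $\{0,b-a\}$ and $\{0,a-b\}$. For small $\eta$ this forces $|y-y_j|\le2\eta$, which gives (i).

**Step 2: The cost of one crossing.** Consider a run of bad intervals of $y_j$ lying between an $a$-interval and a $b$-interval. For any good $y$, the spline $h_j+y$ is within $3\eta$ of $a$ and of $b$, respectively, on these two flanking intervals.

By Fact 2, the $r$ B-spline coefficients active on one flank are within $C\eta$ of $a$. Those active on the other flank are within $C\eta$ of $b$. For small $\eta$ the two groups are disjoint. Reset them to $a$ and $b$, and extend by constants. After rescaling, the result is admissible in the definition of $\tau$.

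On the run and its flanks, we have changed the spline by at most $C\eta$, and on at most $2r$ intervals. The flanks themselves contribute at most $C\eta/K$. So the run contributes at least $(\tau-C\eta)/K$. Summing over runs, for every good $y$,

$$
\int_{I_j}W(h_j(t)+y,\sigma^*)\,dt\ge N_j(\tau-C\eta)/K .
$$

**Step 3: Adding the costs.** Let $E_j$ be the set of $x$ for which $x_j\in I_j$, $x_l\notin I_l$ for all $l\in J\setminus\{j\}$, and $h(x)-h_j(x_j)$ is good. These sets are disjoint. The last two requirements do not involve $x_j$, and they hold with probability at least $1-C\eta$. For $E=\bigcup_jE_j$, therefore,

$$
\mathbb E\{W(h,\sigma^*)1_E\}\ge(1-C\eta)(\tau/K)\sum_{j\in J}N_j .
$$

The derivative $\partial_\sigma W(\cdot,\sigma^*)$ is bounded and Lipschitz, and it vanishes at $a$ and $b$. Taylor's formula and (S4) give

$$
W(u,\sigma)\ge(1-\eta)W(u,\sigma^*)-C_\eta(\sigma-\sigma^*)^2 .
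$$

Integrate this over $E$. Since $(\sigma-\sigma^*)^2\le C\mathcal E$ and $\Pr(E)\le C\zeta$, the last term contributes at most $\eta\mathcal E$ when $e_0$ is small. This proves (iii). ∎

**Lemma 7.** *Suppose A1–A6 hold. Fix a small $\eta>0$ and a sufficiently large $A$. For $(h,\sigma)=(\widehat h,\widehat\sigma)$, write $\mathcal E=\mathcal E(h,\sigma)$ and define*

$$
J=\{j>q:D_j>A(c_n+\mathcal E)\},\qquad k=|J|,\qquad N=\sum_{j\in J}N_j,\qquad B=\{x:|h(x)-b|<|h(x)-a|\}.
$$

*There is a random $T\in[0,1]$, with $T=\Pr(X\in B)+o_p(1)$, such that w.h.p.*

$$
\Lambda(h,\sigma)\ge\eta\mathcal E+(1-C\eta)\Big(\frac{N\tau}{K}+k\bar P_\lambda+T\Delta_n\Big)-(1+\eta)v\sqrt{\frac{2kT(1-T)\log p}{n}}-o_p(1/K).
$$

*Proof.* **Step 1: Rounding to the wells.** Let $\bar h$ equal $b$ on $B$ and $a$ elsewhere. Put $g=\ell_n(\epsilon-h,\sigma)-\ell_n(\epsilon-\bar h,\sigma^*)$, so that

$$
\Lambda(h,\sigma)=\mathbb E_ng+\mathbb E_n\xi_n1_B+\operatorname{pen}(h).
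$$

By (S4), $|g|\le C\sqrt{W(h,\sigma)}$. By (S2), the conditional mean of $g$ given $X$ differs from $W(h,\sigma)$ by at most $C\gamma_nW$ outside $B$. On $B$, it differs by at most $C\gamma_n\sqrt W\le\eta W+C_\eta\gamma_n^2$. Lemma 1 now gives

$$
\mathbb E_ng\ge(1-3\eta)\mathcal E-C_\eta\gamma_n^2\Pr(X\in B)-o(1/K). \tag{S5}
$$

**Step 2: Removing the other noise components.** For each $j>q$ outside $J$, replace $h_j$ by a constant attaining $D_j$. Call the resulting function $h'$, and define $B'$ from $h'$ as $B$ is defined from $h$. At a point of $B\triangle B'$, either $|h-h'|\ge|b-a|/4$ or $m(h)\ge c$. Hence

$$
\Pr(X\in B\triangle B')\le C\Big(\mathcal E+\sum_{j>q,\,j\notin J}D_j\Big).
$$

For each possible $J$, the sets of the form $B'$ belong to a VC class of index $O(K)$. Fix in advance a net within that class, of radius $1/n$ in probability and of size at most $e^{CK\log n}$. Let $B''$ be a member closest to $B'$. Put $T=\Pr(X\in B'')$ and $z=\Pr(X\in B\triangle B'')$.

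Let $\lambda_j=\min(\|h_j\|,\lambda)$. For noise indices outside $J$ we have $D_j\le\min\{\|h_j\|^2,A(c_n+\mathcal E)\}$. Therefore

$$
z\le C_A\Big(\mathcal E+1/K+\sum_{j>q}\lambda_j^2\Big)=o_p(1).
$$

By (2), $\operatorname{pen}(h)\ge\frac14\lambda\sum_{j>q}\lambda_j$. Since $\rho_n=o(\lambda)$, $K\rho_n^2\to0$ and $\gamma_n\to0$, Lemma 1 gives

$$
|\mathbb E_n\xi_n(1_B-1_{B''})|+C_\eta\gamma_n^2z\le C_\eta\gamma_nz+C(\rho_n\sqrt z+\rho_n^2)\le\eta\{\mathcal E+\operatorname{pen}(h)\}+o(1/K). \tag{S6}
$$

**Step 3: The random gain.** Given the errors, Bernstein's inequality shows that any fixed net member satisfies

$$
\mathbb E_n\xi_n(1_{B''}-T)\ge-\sqrt{2T(1-T)(\mathbb E_n\xi_n^2)\,x/n}-Cx/n,
$$

except with probability $e^{-x}$. There are at most $p^k$ sets $J$ of size $k$. Take $x=k\log p+C'K\log n$ with $C'$ large. The bound then holds w.h.p. for all $k\le s$, all $J$ and all net members.

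Both $\sqrt{K\log n/n}$ and $x/n$ are $o(1/K)$. With (S3), we obtain

$$
\mathbb E_n\xi_n1_{B''}\ge(1-\eta)T\Delta_n-(1+\eta)v\sqrt{2kT(1-T)\log p/n}-o_p(1/K). \tag{S7}
$$

**Step 4: The cost.** For $j\in J$ we have $\|h_j\|^2\ge D_j>A\bar P_\lambda$. For large $A$, its penalty is thus on the plateau, and $\operatorname{pen}(h)\ge k\bar P_\lambda$. Lemma 6 applies w.h.p. and gives $\mathcal E\ge(1-C\eta)N\tau/K$.

Combine these bounds with (S5)–(S7), using $\Pr(X\in B)\le T+z$ and $\gamma_n^2T=o(1)\,T\Delta_n$. ∎

## S2 Proofs of the Main Results

Throughout, $\mathcal E=\mathcal E(\widehat h,\widehat\sigma)$.

**Proof of Theorem 1.** (a) Here $\rho_n=o(1/K)$. Apply (S1) with a well as the competitor. Lemma 1 gives $\mathcal E\le C(\rho_n+K^{-d})=o(1/K)$ w.h.p. The claim follows from Lemma 3(ii) and Fact 1.

(b) Consider any sequence with $\mathcal E(h_n,\sigma_n)\to0$. Along a subsequence, $\sigma_n\to\sigma'$ and $\mathbb EW(h_n,\sigma')\to0$. Since $F$ is untied, $W(\cdot,\sigma')$ has exactly one zero, and $h_n$ converges to it in measure. Lemma 2 and Fact 1 complete the proof.

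(c) By A3, $K\log n=o(\log p)$. Hence $\rho_n\sim\sqrt{\log p/n}$ and $c_n=o(\rho_n)$. Lemma 5 with $t=\lfloor K/2\rfloor/K$ gives $\Lambda(\widehat h,\widehat\sigma)\le-v\rho_n/2$ w.h.p.

If $D(\widehat f)\le\delta$, there is a constant $u$ for which $g=\ell(\epsilon-\widehat h,\widehat\sigma)-\ell(\epsilon-u,\widehat\sigma)$ has norm at most $C\sqrt\delta+o(1)$. The class $\{\ell(\cdot-u,\sigma):u\in\mathbb R,\sigma\in\Sigma\}$ is Donsker. Thus

$$
\Lambda(\widehat h,\widehat\sigma)\ge\mathcal E+(\mathbb E_n-\mathbb E)g-O_p(n^{-1/2})\ge-C\sqrt\delta\,\rho_n-o_p(\rho_n).
$$

For small $\delta$, the two bounds are incompatible. ∎

**Proof of Theorem 2.** There are finitely many wells, and their scales are distinct. By Lemma 2, $\widehat\sigma$ is within $o_p(1)$ of the scale of one well $(a,\sigma^*)$. For $\sigma$ near $\sigma^*$,

$$
W(u,\sigma)\asymp\min\{1,(u-a)^2\}+(\sigma-\sigma^*)^2 .
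$$

So $\ell(\epsilon-\widehat h,\widehat\sigma)-\ell(\epsilon-a,\sigma^*)$ has mean $\mathcal E$ and norm at most $C\sqrt{\mathcal E}$. By (S1) and Lemma 1,

$$
\mathcal E\le C(\rho_n\sqrt{\mathcal E}+\rho_n^2+K^{-d}).
$$

Hence $\mathcal E=o_p(1/K)$, and Lemmas 3(ii) and 4 apply. ∎

**Proof of Theorem 3.** (a) For $k\ge1$, the inequality of arithmetic and geometric means gives

$$
kc_n+T\Delta_n=(1-T)kc_n+T(kc_n+\Delta_n)\ge2\sqrt{kT(1-T)\,c_n(c_n+\Delta_n)} .
$$

Consequently, for every $k\ge0$,

$$
v\sqrt{2kT(1-T)\log p/n}\le\sqrt{\Theta_n}\,(kc_n+T\Delta_n).
$$

Choose $\eta$ with $(1+\eta)\limsup\sqrt{\Theta_n}<1-C\eta$. Since $N\ge k$, Lemma 7 gives $\Lambda(\widehat h,\widehat\sigma)\ge\eta\mathcal E-o_p(1/K)$. But $\Lambda(\widehat h,\widehat\sigma)\le CK^{-d}$. So $\mathcal E=o_p(1/K)$, and Lemmas 3(ii) and 4 apply.

(b) Let $t^*=c_n/(2c_n+\Delta_n)$. Direct calculation shows that

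$$
v\sqrt{2t^*(1-t^*)\log p/n}=\sqrt{\Theta_n}\,(c_n+t^*\Delta_n).
$$

We have $Kt^*\ge\tau/(2c_n+\Delta_n)\to\infty$. So we can round $t^*$ down to a multiple $t$ of $1/K$ with $t/t^*\to1$. By A5, $\log p=o(nt)$. Also $\log p\ge cn/K^2\to\infty$, because $\liminf\Theta_n>1$.

Lemma 5, with $\eta$ small, gives $\Lambda(\widehat h,\widehat\sigma)\le-c/K$ w.h.p. If $k=0$, Lemma 7 gives $\Lambda(\widehat h,\widehat\sigma)\ge-o_p(1/K)$. Hence $k\ge1$ w.h.p. By Lemma 6(ii), the range of $\widehat g_j$ has length at least $|b-a|-2\eta$ for every $j\in J$. Since $\eta$ can be arbitrarily small, the claim follows. ∎

**Proof of Theorem 4.** Here $\rho_n\asymp1/K$, so A5 holds. Moreover, $c_n\sim\tau/K$ and $\Theta_n\to\theta=v^2\kappa/(2\tau^2)$. The case $\theta<1$ is Theorem 3(a).

Let $\theta>1$, and write $h=\widehat h$. Compare Lemma 5 at $t=\lfloor K/2\rfloor/K$ with Lemma 7, and multiply by $K/\tau$. Since $k\le s$, the comparison first shows that $N$ is bounded by a constant. It then gives, w.h.p.,

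$$
N-2\sqrt{\theta kT(1-T)}\le1-\sqrt\theta+C\eta . \tag{S8}
$$

For small $\eta$, this implies $k\ge1$ and $T(1-T)\ge c$, with $c$ independent of $\eta$.

We next show that $k=1$. This is an elementary analogue of the theorem of [24] on almost two-valued sums of independent variables. Suppose $J$ contains distinct indices $j$ and $l$. By Lemma 6(i), each of $h-h_j$ and $h-h_l$ is within $2\eta$ of a constant with probability at least $1-\eta$. Conditioning the second statement on all coordinates except $X_j$ shows that the same is true of $h_j$. So $h$ is within $4\eta$ of a constant with probability at least $1-2\eta$.

Since $\mathcal E=o_p(1)$, the function $h$ is also within $\eta$ of $\{a,b\}$ outside a set of probability $o_p(1)$. Therefore $\min(T,1-T)\le2\eta+o_p(1)$, which is a contradiction for small $\eta$.

With $k=1$, inequality (S8) becomes

$$
(N-1)+\sqrt\theta\,\big\{1-2\sqrt{T(1-T)}\big\}\le C\eta .
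$$

Hence $N=1$ and $|T-1/2|\le C\sqrt\eta$. By Lemma 6(i) and (ii), outside a set of probability $2\eta$, the function $h$ is within $3\eta$ of a single step between $a$ and $b$ in the covariate in $J$. The bound on $T$ places the step within $C\sqrt\eta$ of $1/2$. Since $\eta$ is arbitrary and $\|f_n-f_0\|_\infty\to0$, the theorem follows. ∎

**Proof of Proposition 1.** Put $w=(1+\nu/\sigma^2)^{-1/2}$ and $\phi(u)=\exp\{-\nu u^2/(2\sigma^2+2\nu)\}$. Gaussian integration gives

$$
R(u,\sigma)=C_\nu\sigma^{-\nu}\Big[\omega-\frac w2\{\phi(u-M)+\phi(u+M)\}\Big].
$$

As $M\to\infty$, the function $R(M+u,\sigma)$ and its derivatives converge locally uniformly to those of

$$
R_\infty(u,\sigma)=C_\nu\sigma^{-\nu}\{\omega-w\phi(u)/2\}.
$$

For each $\sigma$, this limit has a unique nondegenerate minimum at $u=0$. Moreover,

$$
C_\nu^{-1}\sigma^{\nu+1}\,\partial_\sigma R_\infty(0,\sigma)=\tfrac12w(w^2+\nu-1)-\nu\omega .
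$$

As $\sigma$ increases, $w$ increases from $0$ to $1$. The function $w(w^2+\nu-1)$ has a positive derivative wherever it is positive, and it tends to $\nu>2\nu\omega$. So the right side has exactly one zero, and that zero is simple. Thus $R_\infty$ has a unique minimizer, which is nondegenerate. The minimum value is negative because $\omega<1/2$.

The bound $R\ge C_\nu\sigma^{-\nu}(\omega-w)$ confines the scales of the wells to a compact set independent of $M$. Negativity then confines their locations to a bounded distance from $\pm M$. By the convergence above and symmetry, for large $M$ there are exactly two wells $(\pm b,\sigma^*)$ with $b>0$, and both are nondegenerate.

Finally, $\int\ell(y-u,\sigma^*)\,dG(y)$ is strictly increasing in $|u+M|$. With $a=-b$, this gives $\int\xi\,dG>0$. ∎
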